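\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Spectrum of Random Tournaments\\ with a Diverging Number of Upsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Start from the transitive tournament on $N$ players and reverse each match independently with probability $p\le 1/2$. We show that the bulk eigenvalue process of the associated anti-symmetric matrix, averaged over an interval of energies, converges to the sine process if and only if the expected number of reversed matches tends to infinity. The divergence may be arbitrarily slow, and the statement holds for a single typical tournament. When in addition $Np$ has a finite limit, we find the energy-averaged local limit of the complex eigenvalues of the tournament matrix itself.
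\end{abstract}

\section{Introduction}
This paper determines how many random upsets a tournament needs before its spectrum obeys random matrix statistics. Let $N$ players be ranked from $1$ to $N$. For $j<k$, player $j$ beats player $k$ unless there is an \emph{upset}. Upsets occur independently, with probability $p=p_N\in[0,1/2]$. Let $\xi_{jk}=\xi_{kj}$ be their indicators, with $\xi_{jj}=0$. The tournament matrix $D$ has $D_{jk}=1$ if $j$ beats $k$, and $D_{jk}=0$ otherwise. Following Sosoe and Smilansky \cite{SS}, we attach to it the Hermitian matrix
\begin{equation}\label{eq:M}
M=2iD-i\left(|\one\rangle\langle\one|-\mathrm{Id}\right)=iS+V,
\end{equation}
where $\one=(1,\ldots,1)$ and
\[S_{jk}=\sgn(k-j),\qquad V_{jk}=-2i\sgn(k-j)\,\xi_{jk}.\]

At $p=1/2$ the tournament is uniformly distributed, and it is shown in \cite{SS} that $M$ has sine kernel statistics after averaging over the energy. At $p=0$ the eigenvalues are
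\begin{equation}\label{eq:cot}
\cot\frac{(2j-1)\pi}{2N},\qquad j=1,\ldots,N.
\end{equation}
They follow the Cauchy law and are locally equally spaced. Our first result locates the transition between these two behaviors.

Let $\Gamma$ be the Erd\H{o}s--R\'enyi graph formed by the upsets. If $Np\to d<\infty$, the spectral distribution of twice its adjacency matrix converges in probability to a law $\mu_d$ \cite{BL}, with $\mu_0=\delta_0$. The matrix $V$ has the same limit, because $\Gamma$ is locally a tree, and on a tree the phases of the entries can be removed by a diagonal conjugation. Set
\[\rho_d(E)=\frac1\pi\int\frac{\mu_d(\dd x)}{(x-E)^2+1},\qquad \rho_{sc}(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}.\]
By the \emph{sine process} $\mathcal X$ we mean the determinantal process with kernel $\sin(x-y)/\pi(x-y)$. Point configurations carry the vague topology.

\begin{theorem}\label{thm1}
Suppose that $N^2p\to\infty$ and $Np\to d\in[0,\infty]$. Let $I$ be a compact interval of positive length.
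\begin{enumerate}
\item If $d<\infty$, put $H=M$ and $\rho=\rho_d$.
\item If $d=\infty$, put $H=M/\sigma$ with $\sigma=2\sqrt{Np(1-p)}$, put $\rho=\rho_{sc}$, and assume $I\subset(-2,2)$.
\end{enumerate}
In both cases, for every bounded continuous function $F$ of configurations,
\begin{equation}\label{eq:main}
\frac1{|I|}\int_I F\Big(\sum_{j=1}^N\delta_{\pi N\rho(E)(\lambda_j(H)-E)}\Big)\,\dd E\longrightarrow \EE F(\mathcal X)\quad\text{in probability}.
\end{equation}
\end{theorem}

The assumption that $Np$ converges only fixes the normalization, and can always be arranged along subsequences. The assumption $N^2p\to\infty$ is necessary. If it fails, then along a subsequence there is no upset with probability bounded below, and by \eqref{eq:cot} the local limit on that event is a randomly shifted lattice.

For example, $\log\log N$ upsets suffice. In that case no eigenvalue moves by more than $O(\log\log N)$ places in the list \eqref{eq:cot}, and yet the local statistics are those of the GUE.

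The theorem does not hold at every fixed energy. Suppose that the match between $k$ and $k+2$ is the only upset involving $k$, $k+1$ or $k+2$. Then $\pm\sqrt3$ are exact eigenvalues of $M$. For $0<d<\infty$ such a $k$ exists with probability bounded below.

Our second result concerns the non-Hermitian matrix $D$. For the uniform tournament, the distance of a bulk eigenvalue of $D$ from the line $\Re z=-1/2$ is much smaller than the eigenvalue spacing, and this underlies the interlacing theorem of \cite{SS}. With few upsets the two scales coincide, and the limit is a two-dimensional process.

\begin{theorem}\label{thm2}
Suppose that $N^2p\to\infty$ and $Np\to d<\infty$. Let $E$ be uniform on a compact interval of positive length and independent of $D$. Then the points
\[w_j=\pi N\rho_d(E)\big(i(2\lambda_j(D)+1)-E\big),\qquad j=1,\ldots,N,\]
converge in distribution to the determinantal process on the upper half-plane whose kernel, with respect to area, is
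\begin{equation}\label{eq:kernel}
K(w,\tilde w)=\frac4\pi\int_0^1 t\,e^{2it(w-\overline{\tilde w})}\,\dd t .
\end{equation}
\end{theorem}

The process \eqref{eq:kernel} is known from two exactly solvable models: a GUE matrix with a perfectly coupled anti-Hermitian rank one perturbation \cite{FK}, and a truncated Haar unitary matrix \cite{ZS}.

The combinatorial evolution of our tournament as $p$ grows was studied by \L uczak, Ruci\'nski and Gruszka \cite{LRG}. It is also a standard model for ranking from noisy comparisons; see \cite{KSY}. The results of \cite{SS,JS} on eigenvalue statistics concern uniform and regular tournaments.

The closest recent work is on sparse graphs. Bulk universality is known for Erd\H{o}s--R\'enyi graphs of diverging mean degree \cite{ER}, which is the analog of part (2) of Theorem \ref{thm1}. It is also known for random regular graphs of fixed degree, by He, Huang and Wang \cite{HHW} and independently by \cite{OAI}. These graphs have at least of order $N$ random edges, and they expand. In part (1), the graph $\Gamma$ may be subcritical, or a matching of arbitrarily slowly growing size. Universality is then produced jointly by $\Gamma$ and the deterministic matrix $S$, which carries a wave in one direction along the ranking. Each upset is a crossing for this wave. The model thus resembles a directed quantum graph, for which random matrix statistics are expected \cite{KS,AG}. See \cite{MO} for rigorous mesoscopic results on random quantum graphs.

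Two ideas are taken from earlier work. We identify the limit by the loop equation characterization of Bourgade and Huang \cite{BH} (see also \cite{R}). We obtain Gaussian eigenvectors by a counting argument with Gaussian smoothing, in the spirit of Backhausz and Szegedy \cite{BS}. These two ideas are combined in \cite{HHW}, where the smoothing noise is also shaped by a resolvent. Here the objects counted are the rankings of the players involved in upsets, so that all errors are small relative to the number of upsets. The loop equations come from deleting a single player. We also need local laws on every scale much larger than the spacing, and we prove them directly.

We leave open which fixed energies satisfy Theorem \ref{thm1}, and what replaces Theorem \ref{thm2} when $Np\to\infty$.

\subsection{Organization of the paper}
Section \ref{sec:model} collects the algebraic features of the model. Section \ref{sec:sine} gives a criterion for convergence to the sine process, with the loop equation computation deferred to Appendix \ref{sec:loop}. In Section \ref{sec:part1} we deduce part (1) of Theorem \ref{thm1} from a local law and a statement on eigenvectors. The latter is proved in Sections \ref{sec:gauss} and \ref{sec:order}, and the former in Section \ref{sec:local}. Part (2) is proved in Section \ref{sec:part2}, and Theorem \ref{thm2} in Section \ref{sec:thm2}.

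\section{The ranked tournament model}\label{sec:model}
We write $\CC_+$ for the upper half-plane, $G(z)=(H-z)^{-1}$, and
\[b(z)=\frac{z-i}{z+i}.\]
Inner products are linear in the second argument. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability, and ``w.h.p.'' means with probability tending to one. Laws are compared in the bounded Lipschitz metric. A player is \emph{isolated} if it takes part in no upset, and \emph{active} otherwise.

\subsection{Partial sums of eigenvectors}
For $\psi\in\CC^N$ and $0\le k\le N$, define $u_k(\psi)$ and the sign vector $q_k$ by
\[u_k(\psi)=\langle q_k,\psi\rangle=\sum_{j>k}\psi(j)-\sum_{j\le k}\psi(j).\]
Thus $q_0=\one$ and $u_N=-u_0$. The vectors $u^-=(u_{k-1})_{k=1}^N$ and $u^+=(u_k)_{k=1}^N$ equal $(S+1)\psi$ and $(S-1)\psi$. By \eqref{eq:M},
\begin{equation}\label{eq:upm}
u^-=i(V-M-i)\psi,\qquad u^+=i(V-M+i)\psi .
\end{equation}
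If $M\psi=\lambda\psi$, it follows that
\begin{equation}\label{eq:scatter}
u^+=b(\lambda-V)\,u^- .
\end{equation}
The matrix $b(\lambda-V)$ is unitary. At an isolated player $k$ we get
\begin{equation}\label{eq:isolated}
u_k=b(\lambda)u_{k-1},\qquad |u_k|^2=(1+\lambda^2)|\psi(k)|^2 .
\end{equation}
For $p=0$ this gives $b(\lambda)^N=-1$, which is \eqref{eq:cot}.

\subsection{Cyclic symmetry}
Move player $1$ to the bottom of the ranking, and keep the same pairs of players as upsets. This preserves the law of the tournament. It conjugates $M$ by the map
\[\psi\mapsto(\psi(2),\ldots,\psi(N),-\psi(1)),\]
which turns $u_1$ into $u_0$ and shifts the diagonal of $G$. We may therefore replace player $1$ and $u_0$ by a uniformly chosen player $k$ and $u_{k-1}$, jointly with the spectrum.

\subsection{Resolvent bounds}
Let $\eta=\Im z>0$. We use the Ward identity $|Gx|^2=|G^*x|^2=\Im\langle x,Gx\rangle/\eta$. If two Hermitian matrices differ by a matrix of rank $r$, their resolvents satisfy
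\begin{equation}\label{eq:rank}
\sum_k|G_{kk}-\tilde G_{kk}|\le 2r/\eta .
\end{equation}
Finally, by the Schwarz--Pick lemma, a holomorphic map $\CC_+\to\CC_+$ does not increase distances in the hyperbolic metric $|\dd z|/\Im z$.

\section{A criterion for sine kernel universality}\label{sec:sine}
From now on, unless it is a variable of integration or is said to be fixed, $E$ is uniform on $I$ and independent of the matrix.

\subsection{Averaging over the energy}\label{sec:avg}
It suffices to prove that the configuration in \eqref{eq:main} converges in distribution to $\mathcal X$ under the joint law of $H$ and $E$. To see this, consider its conditional law given $H$. These random measures are then tight. The map $E\mapsto E+t/(\pi N\rho(E))$ changes the law of $E$ by $o(1)$ in total variation, so every subsequential limit is a random translation invariant law. Its mean is the law of $\mathcal X$, which is ergodic \cite{So} and hence extremal. So the limit is almost surely the law of $\mathcal X$, and \eqref{eq:main} follows.

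For a fixed $R$, define the \emph{window}
\[W=\{j:|\lambda_j-E|\le R/N\}.\]
If the random numbers $a_j\ge0$ do not depend on $E$, averaging over $E$ gives
\begin{equation}\label{eq:window}
\EE\sum_{j\in W}Na_j\le CR\,\EE\sum_{j:\,\mathrm{dist}(\lambda_j,I)\le1}a_j .
\end{equation}
In particular $\EE|W|\le CR$. The next lemma turns a local law into uniform integrability.

\begin{lemma}\label{lem:ui}
Let $F_N(z)=\sum_j a_j/(\lambda_j-z)$ be random and independent of $E$, with $a_j\ge0$. Let $f\ge0$ be a bounded continuous function on $\RR$, not identically zero. Suppose that whenever $\eta=L_N/N$ with $L_N\to\infty$ and $L_N\le\sqrt N$, the following hold:
\begin{enumerate}
\item $\Im F_N(x+i\eta)\to f(x)$ in $\PP\otimes\dd x$ measure on compact subsets of $\{f>0\}$;
\item $\EE\,\Im F_N(i+i\eta)\to\int f\rho_0\,\dd x$.
\end{enumerate}
Then for every sequence $K_N\to\infty$,
\[\EE\sum_{j\in W}Na_j\,1_{\{Na_j>K_N\}}\to0 .\]
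\end{lemma}

\begin{proof}
Since $\rho_0$ is the Poisson kernel at $i$, we have $\int\Im F_N(x+i\eta)\rho_0(x)\,\dd x=\Im F_N(i+i\eta)$. Scheff\'e's lemma gives $\EE\int|\Im F_N(x+i\eta)-f(x)|\rho_0(x)\,\dd x\to0$.

Take $L_N=\min(\sqrt N,K_N/4\|f\|_\infty)$. If $Na_j>K_N$, then $\Im F_N(x+i\eta)>2\|f\|_\infty$ for $|x-\lambda_j|\le\eta$, so $\Im F_N\le2|\Im F_N-f|$ on that interval. The $j$th term of $\Im F_N$ has integral $\pi a_j/2$ there. Hence the sum of these $a_j$, over $\lambda_j$ in a bounded set, tends to zero in mean. Now apply \eqref{eq:window}.
\end{proof}

\subsection{Deleting one row}
Let $H$ be any random Hermitian $N\times N$ matrix with $H_{11}=0$. Write $(0,h)$ for its first column and $H'$ for its $(1,1)$ minor. Primes refer to the minor; derivatives are written $\partial$. Schur's formula reads
\[G_{11}(z)=-\frac1{z+Y(z)},\qquad Y(z)=\langle h,(H'-z)^{-1}h\rangle .\]
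Let $\rho:I\to(0,\infty)$ and $m:I\to\CC_+$ be continuous; we evaluate them at $E$. Choose orthonormal eigenbases $\psi_j$ of $H$ and $\psi'_j$ of $H'$, possibly using extra randomness, and put
\begin{align*}
x_j&=\pi N\rho\,(\lambda_j-E),& \gamma_j&=\frac{\pi N\rho\,|E+m|^2}{\Im m}\,|\psi_j(1)|^2,\\
x'_j&=\pi N\rho\,(\lambda'_j-E),& \gamma'_j&=\frac{\pi N\rho}{\Im m}\,|\langle h,\psi'_j\rangle|^2 .
\end{align*}

\begin{proposition}\label{prop:criterion}
Assume the following, the last two for every $R$.
\begin{enumerate}
\item[(a)] $Y(E+iL_N/N)-m(E)\to0$ in probability whenever $L_N\to\infty$ and $L_N\le\sqrt N$.
\item[(b)] Given $(E,x')$, the law of $(\gamma'_j)_{|x'_j|\le R}$ is within $o(1)$ of that of independent standard exponential variables.
\item[(c)] $\sum_{|x_j|\le R}\big|\EE[\min(\gamma_j,K)\mid E,x]-1\big|\to0$ in probability as $N\to\infty$ and then $K\to\infty$.
\end{enumerate}
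Then $\sum_j\delta_{x_j}$ converges in distribution to the sine process.
\end{proposition}

\begin{proof}
Put $z=E+w/(\pi N\rho)$ and $c=-(E+\Re m)/\Im m$, and define
\[\cG_N(w)=\frac{z-E+Y(z)-\Re m}{\Im m},\qquad g_N(w)=(\Im m)\,G_{11}(z).\]
The representing measure of $\cG_N$ is $\sum\gamma'_j\delta_{x'_j}$. The formulas of Schur and Cramer give
\begin{equation}\label{eq:gN}
g_N=\frac1{c-\cG_N}=\frac1{1+c^2}\sum_j\frac{\gamma_j}{x_j-w},\qquad
\frac{\partial g_N}{g_N}=\sum_j\frac1{x_j-w}-\sum_j\frac1{x'_j-w}.
\end{equation}

By (a) and the Schwarz--Pick lemma, $\cG_N$ and $g_N$ are tight among holomorphic maps $\CC_+\to\CC_+$. Both configurations have on average at most $CR$ points in $[-R,R]$. The weights of these points are controlled by $\Im\cG_N(i)$ and $\Im g_N(i)$. Pass to a subsequence along which $E$, the two functions and the two weighted configurations converge jointly in law. Denote the limits by $\cG$, $g=1/(c-\cG)$, $(x_n,\gamma_n)$ and $(x'_n,\gamma'_n)$. Conditionally on $E$ they have four properties.
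\begin{enumerate}
\item[(L1)] Given $x'$, the $\gamma'_n$ are independent standard exponentials. Also $\EE[\sum\gamma_n\delta_{x_n}\mid x]=\sum\delta_{x_n}$. These follow from (b) and (c).
\item[(L2)] By (a), $\cG(iy_k)\to i$ almost surely along a deterministic sequence $y_k\to\infty$.
\item[(L3)] We have
\[\cG(w)-\cG(\tilde w)=\sum_n\gamma'_n\Big(\frac1{x'_n-w}-\frac1{x'_n-\tilde w}\Big),\]
and the same holds for $(1+c^2)g$ with $(x_n,\gamma_n)$. Indeed, representing measures converge vaguely, and (L2) excludes linear terms.
\item[(L4)] $\Im(\partial g/g)(w)=\sum_n\Im(x_n-w)^{-1}-\sum_n\Im(x'_n-w)^{-1}$. This follows from \eqref{eq:gN}, since the points outside $[-R,R]$ contribute $O(1/R)$ in mean, uniformly in $N$.
\end{enumerate}
Lemma \ref{lem:loop} in the appendix shows that (L1)--(L4) force $x$ to be the sine process.
\end{proof}

Note for later use that (L2) and (L3) determine $\cG$ from $(x',\gamma')$.

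\section{Proof of Theorem \ref{thm1}, Part (1)}\label{sec:part1}
In this section, and in Sections \ref{sec:gauss} and \ref{sec:local}, we assume $N^2p\to\infty$ and $Np\to d<\infty$. The proof uses two statements.

\begin{proposition}[Local law]\label{prop:local}
Let $Q(z)=\langle\one,G(z)\one\rangle$. For every $R$ and every $L_N\to\infty$, we have $\EE|b(Q(z))|\to0$ uniformly for $|\Re z|\le R$ and $L_N/N\le\Im z\le2$. In particular $Q(z)\to i$ in probability.
\end{proposition}

By \eqref{eq:upm}, $\one=(1-iV+iM)e_1$. The Ward identity then gives $\Im Q(iy)\le C(1+\deg_\Gamma(1))$ for $1\le y\le2$, and this bound is uniformly integrable. So Lemma \ref{lem:ui} applies to $\langle q_k,Gq_k\rangle$, with $k$ uniform and $f=1$. We obtain
\begin{equation}\label{eq:ui}
\EE\sum_{j\in W}\sum_{k=1}^N|u_k(\psi_j)|^2\,1_{\{N|u_k(\psi_j)|^2>K_N\}}\to0\qquad\text{whenever }K_N\to\infty .
\end{equation}

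\begin{proposition}[Gaussian amplitudes]\label{prop:gauss}
Let $\psi$ be a unit vector in the span of $\{\psi_j:j\in W\}$. Consider the empirical law of $\pi N\rho_d(E)|u_k(\psi)|^2$, where $k$ runs either over all players or over the isolated players. In both cases its distance from the standard exponential law, maximized over $\psi$, tends to zero in probability. (The maximum is zero if $W$ is empty.)
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}, (1)]
Condition on player $1$ being isolated. By cyclic symmetry, this amounts to biasing the tournament by its number of isolated players, choosing one of them uniformly, and rotating it to the top. That number is $(e^{-d}+o(1))N$, so the bias changes the law of the spectrum by $o(1)$ in total variation. It is therefore enough to check the hypotheses of Proposition \ref{prop:criterion} for the conditioned matrix, with $m=i$.

The minor is an unconditioned tournament on $N-1$ players, and $h=-i\one$. Hence (a) is Proposition \ref{prop:local}.

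Next, $\gamma'_j=\pi N\rho_d|u_0(\psi'_j)|^2$, and we may replace $u_0$ by $u_k$ with $k$ uniform. Let $\omega$ be an independent uniform phase. Given the minor and $E$, consider the random vector
\[\big(\omega\sqrt{\pi N\rho_d}\;u_k(\psi'_j)\big)_{|x'_j|\le R}.\]
Its dimension is tight. Since $u_k$ is linear, Proposition \ref{prop:gauss} shows that every unit linear combination of its coordinates is asymptotically a standard complex Gaussian. By the Cram\'er--Wold theorem, the coordinates are asymptotically independent standard complex Gaussians. This gives (b).

Finally, \eqref{eq:isolated} gives $\gamma_j=(1+o(1))\pi N\rho_d|u_k(\psi_j)|^2$, where $k$ is the chosen isolated player. So (c) follows from the second case of Proposition \ref{prop:gauss}.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}\label{sec:gauss}
\subsection{Almost invariant vectors of a random ordering}
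Let $\cA$ be a set of $n$ elements, partitioned into non-empty blocks $\cA_1,\ldots,\cA_B$, where $B\log n=o(n)$. List the blocks one after another, each in an independent uniformly random order. Let $\pi$ be the cyclic successor map of the list, and define $\Pi$ by $(\Pi y)_{\pi(v)}=y_v$.

Call a sequence of deterministic functions $Z:\CC^{\cA}\to\CC$ \emph{admissible} if:
\begin{enumerate}
\item $|Z(y)-Z(\tilde y)|\le Cn^{-1/2}|y-\tilde y|$;
\item for each $\epsilon>0$ there is $c>0$ such that, for large $n$, $\PP(|Z(y)|>\epsilon)\le e^{-cn}$ whenever the $y_v$ are independent and are identically distributed within each block.
\end{enumerate}

\begin{lemma}\label{lem:order}
Let $Z$ be admissible, and let $\cU$ be a deterministic set of $e^{o(n)}$ unitary matrices. For all $\epsilon,K>0$ there is $\delta>0$ such that the following holds w.h.p. If $\Sigma\in\cU$, $U=\Pi\Sigma$ and $\alpha\in\CC^\cA$ satisfy
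\[|\alpha|^2\le Kn,\qquad|\alpha-U\alpha|^2\le\delta n,\qquad|\tr U^k|\le\delta n\quad(1\le k\le1/\delta),\]
then $|Z(\alpha)|\le\epsilon$ and $|Z(\Sigma\alpha)|\le\epsilon$.
\end{lemma}

The lemma is proved in Section \ref{sec:order}. It says that, to an admissible statistic, the entries of an almost invariant vector look independent.

\subsection{Reduction to the active players}
It suffices to treat an arbitrary measurable choice of $\psi$. We put $\psi=0$ if $W$ is empty.

Let $\cA$ be the set of active players, and let $n=|\cA|$. Call an edge of $\Gamma$ \emph{lone} if it forms a connected component. By second moment estimates, $n$, the number of edges and the number of lone edges are all of order $N^2p$, w.h.p.

Let $\ell_v$ be the number of isolated players between $v\in\cA$ and the next active player, or the end of the ranking. Let $\ell_0$ be the number before the first active player. We regard the tournament as an abstract graph $\Gamma$ ranked by an independent uniform permutation. Given $\Gamma$, the vector $(\ell_0,(\ell_v)_{v\in\cA})$ is uniform among non-negative integer vectors with sum $N-n$. It is independent of the relative order of $\cA$, which is uniform. Consequently
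\begin{equation}\label{eq:gaps}
\ell_0+\max_v\ell_v=o(N),\qquad\frac1n\sum_v\Big(\frac{(\ell_v+1)n}N\Big)^2=O(1).
\end{equation}

Put $\theta_v=b(E)^{\ell_v}$. For $E\ne0$ we have $b(E)^2\ne1$, and averaging over the gaps gives, for $v\ne v'$,
\begin{equation}\label{eq:phase}
\EE\,\theta_v^2\to\omega,\qquad\EE\,\theta_v^2\bar\theta_{v'}^2\to|\omega|^2,\qquad\omega=\frac{1-e^{-d}}{1-e^{-d}b(E)^2},\qquad|\omega|<1 .
\end{equation}
Indeed, for $d>0$ two gaps are asymptotically independent and geometric. For $d=0$, condition on all gaps other than $\ell_v$ and $\ell_0$. Then $\ell_v$ is uniform on $\{0,\ldots,\ell_v+\ell_0\}$, and $\ell_v+\ell_0\to\infty$ in probability.

Let $\pi$ be the cyclic successor map on $\cA$ given by the ranking. On $\CC^\cA$ define
\[\Sigma=\mathrm{diag}(\theta_v)\,b(E-V),\qquad U=\Pi\Sigma,\]
except that the row of $\Sigma$ belonging to the last active player is multiplied by $-b(E)^{\ell_0}$. The incoming and outgoing amplitudes are
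\[\alpha=\sqrt N\,u^-(\psi)\big|_\cA,\qquad\beta=\Sigma\alpha .\]
We check the hypotheses of Lemma \ref{lem:order}.

\medskip\noindent\emph{Almost invariance.} Let $\alpha^{(j)}$ be the vector $\alpha$ built from $\psi_j$. By \eqref{eq:upm}, the sum of $|\alpha^{(j)}|^2/N$ over $|\lambda_j|\le C$ is at most $2\tr V^2+C'n=O(n)$. By \eqref{eq:window}, $\sum_{j\in W}|\alpha^{(j)}|^2=O(n)$. Equations \eqref{eq:scatter} and \eqref{eq:isolated} say that $\alpha^{(j)}$ is fixed by the matrix $U$ built with $\lambda_j$ in place of $E$. For $j\in W$ that matrix is within $o(1)$ of $U$ in norm, by \eqref{eq:gaps}. Hence
\begin{equation}\label{eq:almost}
|\alpha|^2=O(n),\qquad|\alpha-U\alpha|^2=o(n).
\end{equation}

\noindent\emph{Traces.} We claim that $\tr U^k=o(n)$ for each fixed $k\ge1$. Let $\epsilon>0$. Delete from $V$ the edges at vertices of degree greater than $K$. For large $K$, with probability at least $1-\epsilon$, this changes $V$ and $b(E-V)$ by rank at most $\epsilon n$. The truncated matrix has norm at most $2K$, so we can then replace $b(E-\cdot)$ by a polynomial of bounded degree, with norm error $\epsilon$. The two steps change $\tr U^k$ by at most $C_k\epsilon n$.

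The diagonal entries of the modified $U^k$ are bounded. The entry at $v$ vanishes unless $v$ can be reached from itself in $k$ moves, each consisting of a path of bounded length in the truncated graph followed by one step of $\pi$. Given $\Gamma$, $\pi$ is a uniform cyclic permutation. Exploring from $v$ reveals boundedly many of its values, so a return to $v$ has probability $O(1/n)$. This proves the claim.

\medskip\noindent\emph{Blocks.} Cut $\cA$, in the order of the ranking, into $B=\lfloor n^{1/10}\rfloor$ blocks whose sizes differ by at most one. Condition on $E$, on $\Gamma$, on the numbers $\ell_0,\ell_v$, and on the block $m(v)$ of each $v$. The orders within the blocks are then independent and uniform. The matrix $\Sigma$ is determined up to the signs of the edges inside blocks and the identity of the last active player. There are $O(n/B)$ such edges, so $\Sigma$ and $V$ range over $e^{o(n)}$ possibilities.

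Lemma \ref{lem:order} now gives, for every statistic $Z$ that is admissible under this conditioning,
\begin{equation}\label{eq:Z}
Z(\alpha)=o(1),\qquad Z(\beta)=o(1).
\end{equation}

\subsection{Three admissible statistics}
Let $\nu_m^y$ be the empirical law of $y$ on the block $\cA_m$. For $m\ne m'$, let $P_{mm'}$ be the set of pairs $(v,v')\in\cA_m\times\cA_{m'}$ that form a lone edge. By Chebyshev's inequality and a union bound, w.h.p.\ $|P_{mm'}|\ge cn/B^2$ for all $m\ne m'$.

Let $f$ and $f_v$ be uniformly bounded, uniformly Lipschitz functions. Let $a_v$ be bounded numbers and $A$ a matrix of bounded norm. Write $\mathring f_v=f(y_v)-\int f\,\dd\nu^y_{m(v)}$, and set
\begin{gather*}
Z_1(y)=\frac1n\sum_{m\ne m'}\Big|\sum_{(v,v')\in P_{mm'}}\Big(f_v(y_v,y_{v'})-\iint f_v\,\dd\nu^y_m\,\dd\nu^y_{m'}\Big)\Big|,\\
Z_2(y)=\frac1n\sum_va_v\mathring f_v,\qquad
Z_3(y)=\frac1n\sum_{v\ne v'}A_{vv'}\,\overline{\mathring f_v}\,\mathring f_{v'} .
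\end{gather*}
All three have the required Lipschitz bound. Suppose the $y_v$ are independent, and identically distributed within blocks. Then $Z_1$ and $Z_2$ have mean $O(B/\sqrt n)$, and changing one coordinate changes them by $O(1/n)$. McDiarmid's inequality shows that they are admissible.

The statistic $nZ_3$ is a quadratic form in the independent, bounded, centered variables $f(y_v)-\EE f(y_v)$. Its matrix has bounded norm, and differs from the off-diagonal part of $A$ by rank at most $2B$. So its mean is $O(B)$, and $Z_3$ is admissible by the Hanson--Wright inequality.

The constants here are uniform. A union bound therefore shows that the maximum of $|Z_2|$ or $|Z_3|$ over $e^{o(n)}$ choices of $a$ or $A$ is also admissible.

\subsection{Identification of the law}
\noindent\emph{A fixed point equation.} On a lone edge with $v$ ranked before $v'$, a direct computation gives
\[b(E-V)=\begin{pmatrix}t&-r\\ r&t\end{pmatrix},\qquad t=\frac{E^2-3}{(E+i)^2-4},\qquad r=\frac4{(E+i)^2-4}.\]
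Almost surely $E\notin\{0,\pm\sqrt3\}$. Then $|t|^2+|r|^2=1$ and $0<|t|,|r|<1$.

Write $\nu_m=\nu_m^\alpha$. By \eqref{eq:almost}, $\nu^\beta_m$ is within $o(1)$ of $\nu_m$ on average over $m$. We apply \eqref{eq:Z} to $Z_1$ twice. For $\beta$ we take $f_v(y,y')=f(y)$. For $\alpha$ we take $f_v(y,y')=f(\theta_v(ty\mp ry'))$, with the upper sign when $m<m'$. Apart from the last active player, the summand is $f(\beta_v)$ in both cases. Hence, for a uniformly chosen pair $m\ne m'$,
\begin{equation}\label{eq:prefix}
\int f\,\dd\nu_m=\frac1{|P_{mm'}|}\sum_{(v,v')\in P_{mm'}}\iint f\big(\theta_v(ty\mp ry')\big)\,\nu_m(\dd y)\,\nu_{m'}(\dd y')+o(1).
\end{equation}

Choose a uniform pair $m<m'$. Take a subsequential limit in law of $E$, $\nu_m$, $\nu_{m'}$, and the empirical laws of $\theta_v$ on $P_{mm'}$ and $P_{m'm}$. By \eqref{eq:almost} these objects are tight, and the limits $\nu,\nu'$ of $\nu_m,\nu_{m'}$ have finite second moments almost surely. Condition on the limit objects. By \eqref{eq:prefix} and \eqref{eq:phase},
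\begin{equation}\label{eq:fix}
X\overset{d}=\theta\,(tX-rX'),\qquad X'\overset d=\theta'(tX'+rX),
\end{equation}
where $X\sim\nu$, $X'\sim\nu'$, $\theta$ and $\theta'$ are independent, $|\theta|=|\theta'|=1$, and $\EE\theta^2=\EE\theta'^2=\omega$.

Since $|\omega|<1$, the phases are not constant, so $|\EE\theta|,|\EE\theta'|<1$. Taking means in \eqref{eq:fix} and using unitarity gives $\EE X=\EE X'=0$. Taking squares shows that $\max(|\EE X^2|,|\EE X'^2|)$ is at most $|\omega|$ times itself, so it vanishes. Taking absolute squares gives $\EE|X|^2=\EE|X'|^2$, because $r\ne0$.

Now iterate \eqref{eq:fix} $k$ times. This represents $X$, or $X'$, as $\sum c_lX_l$, where the $X_l$ are independent with laws $\nu$ or $\nu'$. The coefficients are independent of the $X_l$, and
\[\sum|c_l|^2=1,\qquad\max|c_l|\le\max(|t|,|r|)^k .\]
By Lindeberg's theorem, $\nu$ and $\nu'$ are the same centered, rotation invariant complex Gaussian law, possibly degenerate. Write $\mathcal N_\varsigma$ for such a law with variance $\varsigma$. We conclude that there is a tight random variable $\varsigma\ge0$ such that
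\begin{equation}\label{eq:blocks}
\frac1B\sum_m\mathrm{dist}(\nu_m,\mathcal N_\varsigma)=o(1).
\end{equation}

\noindent\emph{From active players to all players.} The argument for \eqref{eq:almost} also gives
\[\sum_{v\in\cA}\ \max_{v\le k\le v+\ell_v}\big(\sqrt N|u_k(\psi)|-|\beta_v|\big)^2=o(n).\]
By \eqref{eq:gaps}, any $o(n)$ gaps contain $o(N)$ players in total. Apply \eqref{eq:Z} to $Z_2(\beta)$, with $a_v$ equal to $(\ell_v+1)n/N$ or to $\ell_vn/N$, truncated at a large constant. The truncation can be removed by \eqref{eq:gaps}. Together with \eqref{eq:blocks}, this shows that both empirical laws of $N|u_k(\psi)|^2$ are within $o(1)$ of the exponential law of mean $\varsigma$.

\medskip\noindent\emph{The variance.} Suppose $W$ is not empty. Put $y=\sqrt N\,u^-(\psi)\in\CC^N$ and $A=((V-E)^2+1)^{-1}$. By \eqref{eq:upm},
\[1=|\psi|^2=N^{-1}\langle y,Ay\rangle+o(1).\]
Let $\chi$ be the projection of $\CC$ onto the disc $\{|y|\le K\}$, applied entrywise. By \eqref{eq:ui} and the tightness of $|W|$, we have $N^{-1}|y-\chi(y)|^2\to0$ in probability as $N\to\infty$ and then $K\to\infty$.

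On the isolated players $A$ is the scalar $(1+E^2)^{-1}$, and we have just found the law of $|y_k|$ there. On $\cA$, use $Z_2(\alpha)$ with $a_v=A_{vv}$ and $f=|\chi|^2$, and $Z_3(\alpha)$ with $f=\chi$, each maximized over the possible matrices $V$. The block means of $\chi(\alpha)$ are $o(1)$ on average, by \eqref{eq:blocks}. We obtain
\[N^{-1}\langle\chi(y),A\chi(y)\rangle=N^{-1}\tr A\cdot\int|\chi|^2\,\dd\mathcal N_\varsigma+o(1).\]
Since $N^{-1}\tr A\to\pi\rho_d(E)$, letting $K\to\infty$ gives $\pi\rho_d(E)\,\varsigma=1+o(1)$. This proves Proposition \ref{prop:gauss}. \qed

\section{Proof of Lemma \ref{lem:order}}\label{sec:order}
It is enough to treat $Z(\alpha)$. Indeed, $\Sigma\alpha$ satisfies the same hypotheses for $\Pi^{-1}\Sigma^{-1}$, and $\Pi^{-1}$ comes from the reversed list.

Call an ordering \emph{bad} if some pair $(\Sigma,\alpha)$ satisfies the hypotheses but has $|Z(\alpha)|>\epsilon$. Choose one such pair for each bad ordering. Choose $a>0$ so small that $|y-\alpha|^2\le8a^2n$ implies $|Z(y)-Z(\alpha)|\le\epsilon/2$. Put $K'=2K+16a^2$ and
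\[\Omega=\{y\in\CC^\cA:\ |Z(y)|>\epsilon/2,\ |y|^2\le K'n\}.\]
Let $c$ be the admissibility constant for $\epsilon/2$. Fix $\kappa\in(0,1)$ with $(7+K')\kappa<c$.

\medskip\noindent\emph{Smoothing.} For a bad ordering, let $w$ be a standard complex Gaussian vector, and set
\[y=\alpha+\vartheta\,(1-rU)^{-1}w,\qquad\vartheta=a\sqrt{1-r^2}.\]
Then $(1-rU)y=\vartheta(w+w_0)$, where $|w_0|\le\vartheta^{-1}((1-r)\sqrt K+\sqrt\delta)\sqrt n$. Choose $r<1$ close to $1$, and then $\delta$ small, so that $|w_0|\le\kappa\sqrt n$ and
\begin{align*}
\log|\det(1-rU)|^2&=-2\Re\sum_{k\ge1}\frac{r^k}k\tr U^k\le\kappa n,\\
\EE|y-\alpha|^2&=a^2\Big(n+2\Re\sum_{k\ge1}r^k\tr U^k\Big)\le2a^2n .
\end{align*}
By Markov's inequality, with probability at least $1/2$ we have both $|w|^2\le4n$ and $|y-\alpha|^2\le8a^2n$. On this event $y\in\Omega$ and $|w+w_0|^2\le|w|^2+5\kappa n$.

Let $\phi(x)=(\pi\vartheta^2)^{-1}e^{-|x|^2/\vartheta^2}$. At the points $y$ just described, the density of $y$ is
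\[|\det(1-rU)|^2(\pi\vartheta^2)^{-n}e^{-|w|^2}\le e^{6\kappa n}\prod_v\phi\big(y_{\pi(v)}-r(\Sigma y)_v\big).\]
The right side does not involve $\alpha$. Averaging over the ordering gives
\begin{equation}\label{eq:first}
\tfrac12\PP(\text{bad})\le e^{6\kappa n}\sum_{\Sigma\in\cU}\int_\Omega\EE_\pi\prod_v\phi\big(y_{\pi(v)}-r(\Sigma y)_v\big)\,\dd y .
\end{equation}

\noindent\emph{Averaging over the ordering.} Partition $\CC$ into finitely many cells: the exterior of a large disc, and small cells inside the disc. Let $J$ be their number. For a cell $\Delta$ put
\[\phi_\Delta(x)=e^{-\kappa|x|^2}\Big(\frac{\kappa^2}{10}+\sup_{x'\in\Delta}\phi(x-x')\Big).\]
If the disc is large enough and the inner cells are small enough, then $\int\phi_\Delta\le e^\kappa$ for every cell. The ratio of any two of these functions is bounded. Let $\Delta(v)$ be the cell containing $r(\Sigma y)_v$. On $\Omega$, the product in \eqref{eq:first} is at most
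\[e^{\kappa K'n}\prod_v\phi_{\Delta(v)}(y_{\pi(v)}).\]

For fixed $y$ and $\Sigma$, we bound the mean of this product by making three replacements.
\begin{enumerate}
\item Close each block into a cycle of its own. This costs a factor $C^B$.
\item Replace the uniform cycle on each block by a uniform permutation. This costs at most $n^B$.
\item The cells of each block are now assigned to its coordinates by sampling without replacement. Sample with replacement instead. This costs at most $(n+1)^{BJ}$, because a sample with replacement reproduces the exact cell frequencies of a block with probability at least $(n+1)^{-J}$.
\end{enumerate}
The result is $e^{o(n)}\prod_m\prod_{v\in\cA_m}\Phi_m(y_v)$, where $\Phi_m$ is the average of $\phi_{\Delta(v)}$ over $v\in\cA_m$.

The functions $\Phi_m$ depend on $y$ only through the table of cell frequencies. There are at most $(n+1)^{BJ}=e^{o(n)}$ tables, and we sum over all of them. For a fixed table, the product is at most $e^{\kappa n}$ times the density of independent variables that are identically distributed within blocks. Its integral over $\Omega$ is therefore at most $e^{\kappa n-cn}$. Altogether,
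\[\PP(\text{bad})\le\exp\big((7+K')\kappa n-cn+o(n)\big)\to0 . \]
This proves the lemma. \qed

\section{Proof of Proposition \ref{prop:local}}\label{sec:local}
Here $z=E+i\eta$ with $E$ fixed, and constants may depend on $R$ and $\sup Np$. Let $M_j$ be the submatrix of the last $j$ players, where $N/2\le j\le N$. Let $G_j$ be its resolvent, and put
\[Q_j=\langle\one,G_j\one\rangle,\qquad X_j=|b(Q_j)|\le1 .\]

\noindent\emph{Adding one player.} Let $\xi$ be the indicator vector of the upsets of the new player against the last $j$. Put
\[a=2\langle\one,G_j\xi\rangle,\qquad\tilde a=2\langle\xi,G_j\one\rangle,\qquad\zeta=z+4\langle\xi,G_j\xi\rangle\in\CC_+ .\]
Block inversion gives
\[Q_{j+1}=Q_j-\frac{(1+i(Q_j-a))(1-i(Q_j-\tilde a))}{\zeta+Q_j-a-\tilde a},\]
that is,
\[b(Q_{j+1})=\frac{(Q_j-i)(\zeta-i)+a(2i-\tilde a)}{(Q_j+i)(\zeta+i)-\tilde a(2i+a)} .\]
Since $|Q_j+i|\ge1$, $|\zeta+i|\ge1$ and $X_{j+1}\le1$, this implies
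\[X_{j+1}\le|b(\zeta)|X_j+C\frac{|a|+|\tilde a|}{|Q_j+i|^{1/2}} .\]
By the Cauchy--Schwarz inequality and the Ward identity, $|a|$ and $|\tilde a|$ have conditional means at most $2p\sqrt N(\Im Q_j/\eta)^{1/2}$. Therefore
\begin{equation}\label{eq:step}
\EE[X_{j+1}\mid M_j]\le X_j\,\EE\big[|b(\zeta)|\;\big|\;M_j\big]+\frac{CNp}{\sqrt{N\eta}} .
\end{equation}

\noindent\emph{Large scales.} With probability bounded below, $\xi=0$ and $\zeta=z$. Hence $\EE[|b(\zeta)|\mid M_j]\le1-c\eta$. Iterating \eqref{eq:step}, we get for $\eta_0:=\min(Np,1)\le\eta\le2$ that
\begin{equation}\label{eq:large}
\EE X_{N-1}+\EE X_N\le Ce^{-cN\eta}+\frac{CNp}{\eta\sqrt{N\eta}}\le\frac C{\sqrt{N\eta}} .
\end{equation}

\noindent\emph{Small scales.} Let $c_0=e^{-d}/3$. The event $\Omega$ that at least $2c_0N$ players are isolated holds w.h.p. Let $\mathcal F(\eta,A)$ be the event that at least $c_0N$ of the entries $G_{kk}(E+i\eta)$ lie within hyperbolic distance $A$ of $i$. If player $1$ is isolated, then $G_{11}=-1/(z+Q_{N-1})$. Fix $A=A(R)$ so that this lies within distance $A$ of $i$ whenever $X_{N-1}\le1/2$. We claim that for $\eta\le\eta_0$,
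\begin{equation}\label{eq:claim}
\EE\big[(X_{N-1}+X_N)\,1_{\mathcal F(\eta,A+1)}\big]\le\frac C{\sqrt{N\eta}} .
\end{equation}

We may assume that $N\eta$ is large. Put $\ell=\lceil\sqrt{N\eta}/(Np)\rceil$. Since $N\eta\le N^2p$, we have $\ell=o(N)$. Let $\epsilon$ be a small constant. By Markov's inequality, the first $\ell$ players take part in at most $\epsilon N\eta$ upsets, except with probability $C/\sqrt{N\eta}$. In that case, for $N-\ell\le j<N$, the block of $M$ that couples the last $j$ players to the others has rank at most $1+\epsilon N\eta$. By \eqref{eq:rank}, the event $\mathcal F(\eta,A+1)$ then implies each of the events
\[\mathcal F_j=\{\text{at least $c_0N/2$ diagonal entries of $G_j$ lie within distance $A+2$ of $i$}\}.\]

On $\mathcal F_j$, with conditional probability at least $cNp$, the vector $\xi$ has a single non-zero entry, located at one of these indices. Then $\zeta$ lies in a fixed compact subset of $\CC_+$. So $\EE[|b(\zeta)|\mid M_j]\le1-cNp$ on $\mathcal F_j$. Let $\tilde X_j$ be $X_j$ times the indicator of $\bigcap_{N-\ell\le l<j}\mathcal F_l$. By \eqref{eq:step},
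\[\EE\tilde X_{j+1}\le(1-cNp)\,\EE\tilde X_j+\frac{CNp}{\sqrt{N\eta}} .\]
Iterating from $j=N-\ell$ proves \eqref{eq:claim}.

By \eqref{eq:claim} and cyclic symmetry, the expected fraction of players that are isolated and have $G_{kk}$ farther than $A$ from $i$, counted on $\mathcal F(\eta,A+1)$, is at most $C/\sqrt{N\eta}$. Markov's inequality gives
\[\PP\big(\Omega\cap\mathcal F(\eta,A+1)\setminus\mathcal F(\eta,A)\big)\le C/\sqrt{N\eta}.\]
For $\eta\ge\eta_0$, the same argument with \eqref{eq:large} gives $\PP(\Omega\setminus\mathcal F(\eta,A))\le C/\sqrt{N\eta}$. The Schwarz--Pick lemma gives $\mathcal F(2\eta,A)\subset\mathcal F(\eta,A+1)$. Summing over the scales $2^l\eta$, up to the first one that reaches $\eta_0$, we find
\[\PP\big(\Omega\setminus\mathcal F(\eta,A)\big)\le C/\sqrt{N\eta}.\]
With \eqref{eq:claim}, this yields $\EE X_N\le C/\sqrt{N\eta}+\PP(\Omega^c)$, as required. \qed

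\section{Proof of Theorem \ref{thm1}, Part (2)}\label{sec:part2}
Now $\sigma\to\infty$. Let $m_{sc}$ be the Stieltjes transform of $\rho_{sc}$. It satisfies $m_{sc}=-1/(z+m_{sc})$, and $|m_{sc}(E)|=1$ for $|E|<2$. The first column of $H$ is given by
\[h=-i(\mathbf a+\mathbf x),\qquad\mathbf a=\frac{1-2p}\sigma\,\one .\]
The entries of $\mathbf x$ are real, independent and centered, with variance $1/N$ and modulus at most $2/\sigma$.

\subsection{The mean of the matrix}
For any vector $f$ we have $\langle\mathbf a,(H'^2+1)^{-1}\mathbf a\rangle\le|\mathbf a-H'f|^2+|f|^2$. Let $f$ equal $i/\ell$ on the first $\ell=\lceil\sigma\rceil$ coordinates and $0$ elsewhere. Then $(\EE H')f$ agrees with $\mathbf a$ outside those coordinates, and $\EE|(H'-\EE H')f|^2\le|f|^2=1/\ell$. Hence
\begin{equation}\label{eq:mean}
\EE\langle\mathbf a,(H'^2+1)^{-1}\mathbf a\rangle\le\frac{4\ell}{\sigma^2}+\frac2\ell\le\frac C\sigma .
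\end{equation}

The matrix $H-\EE H$ satisfies Lindeberg's condition and so obeys the semicircle law. By \eqref{eq:cot}, all but $o(N)$ eigenvalues of $\EE H$ are $o(1)$. So $H$ and $H'$ obey the semicircle law too.

Fix $z\in\CC_+$ and let $G'=(H'-z)^{-1}$. Since $\overline{H'}=-H'$ and $\mathbf a$ is real, the spectral measure of $\mathbf a$ is symmetric. Thus $\langle\mathbf a,G'\mathbf a\rangle=z\langle\mathbf a,(H'^2-z^2)^{-1}\mathbf a\rangle=o(1)$, by \eqref{eq:mean}. The cross terms in $Y(z)$ have conditional variance $|G'\mathbf a|^2/N=o(1)$. A variance computation gives $\langle\mathbf x,G'\mathbf x\rangle=N^{-1}\tr G'+o(1)$. Therefore
\begin{equation}\label{eq:global}
G_{11}(z)\to m_{sc}(z)\quad\text{in probability, locally uniformly in }\CC_+ .
\end{equation}

\subsection{The local law}
\begin{proposition}\label{prop:dense}
If $L_N\to\infty$ and $L_N\le\sqrt N$, then $G_{11}(E+iL_N/N)-m_{sc}(E)\to0$ in probability.
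\end{proposition}

We stop a random walk of the spectral parameter at the first scale where the conclusion starts to fail, and show that this scale hardly depends on the first row. The convexity argument used at that scale is related to one of Aizenman, Sims and Warzel for trees \cite{ASW}.

\begin{proof}
Put $\eta=L_N/N$. Let $I'\subset(-2,2)$ be a compact neighborhood of $I$. By \eqref{eq:global} we can choose $\eta_0\to0$, with $\eta_0\ge N^{-1/4}$, so that $G_{11}(E_0+i\eta_0)\to m_{sc}(E_0)$ in probability for all $E_0\in I'$. Fix $E_0\in I'$, let $m=m_{sc}(E_0)$, and define
\[\varphi(z)=\frac1N\sum_k\Big|\frac{G_{kk}(z)-m}{G_{kk}(z)-\bar m}\Big| .\]
This function is subharmonic, takes values in $[0,1]$, and is $\frac12$-Lipschitz in the hyperbolic metric.

\medskip\noindent\emph{A stable stopping time.} Run an independent planar Brownian motion from $z_0=E_0+i\eta_0$. Let $z_{k+1}$ be the point where, after $z_k$, it first leaves the disc of radius $\Im z_k/10$ about $z_k$. Let $T$ be the first $k$ with $\Im z_k<\eta$. We have
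\[\EE[1/\Im z_{k+1}\mid z_k]=(0.99)^{-1/2}/\Im z_k,\]
and $\Im z_k\ge0.9\eta$ for $k\le T$. So $T$ is finite, and
\begin{equation}\label{eq:sum}
\EE\sum_{k\le T}\frac1{N\Im z_k}\le\frac C{L_N} .
\end{equation}

Let $\Theta$ be independent and uniform on $[1/8,1/4]$. Let $\tau$ be the minimum of $T$ and the first $k$ with $\varphi(z_k)>\Theta$. Since $\varphi(z_0)=o(1)$, the Lipschitz bound gives $\varphi(z_\tau)\le1/3$ w.h.p.

Define $\varphi'$ and $\tau'$ in the same way after setting the first row and column of $H$ to zero. By \eqref{eq:rank}, $|\varphi-\varphi'|\le C/(N\Im z)$. The two stopping times differ only if $\Theta$ lies between $\varphi(z_k)$ and $\varphi'(z_k)$ for some $k\le T$. By \eqref{eq:sum}, $\tau=\tau'$ w.h.p.

\medskip\noindent\emph{A lower bound at the stopping point.} The matrix $A=\Im(H'-z_{\tau'})^{-1}$ is independent of $\mathbf x$, and $0\le A\le2/\eta$. Fix $K$ and let $J=\{k:A_{kk}\le K\}$. Write $\mathbf a+\mathbf x=\mathbf x_J+\mathbf y$, where $\mathbf x_J$ is the restriction of $\mathbf x$ to $J$.

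The form $\langle\mathbf x_J,A\mathbf x_J\rangle$ has conditional mean $N^{-1}\sum_{k\in J}A_{kk}$. Its conditional variance is at most
\[\frac{CK^2}{\sigma^2}+\frac C{N^2}\sum_{k\in J}(A^2)_{kk}\le\frac{CK^2}{\sigma^2}+\frac{CK}{L_N}.\]
Given $\mathbf y$ as well, the term $\langle\mathbf x_J,A\mathbf y\rangle$ is centered, with variance at most $2\langle\mathbf y,A\mathbf y\rangle/L_N$. Hence $2\Re\langle\mathbf x_J,A\mathbf y\rangle+\langle\mathbf y,A\mathbf y\rangle\ge-o(1)$. Schur's formula now gives, w.h.p.,
\begin{equation}\label{eq:lower}
\Im\frac{-1}{G_{11}(z_\tau)}\ge\frac1N\sum_{k\in J}A_{kk}-o(1).
\end{equation}

\noindent\emph{The limit at the stopping point.} Let $(g,\nu)$ be a subsequential limit in law of $G_{11}(z_\tau)$ and the empirical law of the $G_{kk}(z_\tau)$, in the compactified closed half-plane. By cyclic symmetry, the conditional law of $g$ given $\nu$ is $\nu$. Since $\varphi(z_\tau)\le1/3$, we have $\nu(\CC_+)>0$.

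Let $f$ be continuous and compactly supported in $\CC_+$, with $0\le f(\zeta)\le\Im\zeta$ and $\int f\,\dd\nu>0$. By \eqref{eq:lower} and \eqref{eq:rank}, $\nu$ is supported on the bounded disc
\[\Big\{\zeta:\ |\zeta|^2\int f\,\dd\nu\le\Im\zeta\Big\}.\]
Let $f$ increase to $\Im\zeta$ along a fixed sequence, and integrate this inequality against $\nu$. We get $\int|\zeta|^2\,\dd\nu\le1$, so $\EE|g|^2\le1$.

For $\epsilon>0$ the function $G_{11}/(1-i\epsilon G_{11})$ is bounded and holomorphic. Optional stopping gives $\EE[g/(1-i\epsilon g)]=m/(1-i\epsilon m)$. Letting $\epsilon\to0$, we find $\EE g=m$. Since $|m|=1$, it follows that $g=m$ almost surely.

Thus $\varphi(z_\tau)=o(1)$. So $\tau=T$ w.h.p., and $\EE\varphi(z_T)\to0$. The Brownian motion hits the line $\Im z=\eta$ before it reaches $z_T$. By subharmonicity and cyclic symmetry,
\[\int\EE\Big|\frac{G_{11}(x+i\eta)-m}{G_{11}(x+i\eta)-\bar m}\Big|\;\frac{(\eta_0-\eta)\,\dd x}{(x-E_0)^2+(\eta_0-\eta)^2}\to0 .\]
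Integrating over $E_0\in I'$ and using the continuity of $m_{sc}$ completes the proof.
\end{proof}

\subsection{Conclusion}
We apply Proposition \ref{prop:criterion} with $m=m_{sc}(E)$. Then $\gamma_j=N|\psi_j(1)|^2$ and $\gamma'_j=N|\langle h,\psi'_j\rangle|^2$. Hypothesis (a) follows from Proposition \ref{prop:dense} and Schur's formula.

By Proposition \ref{prop:dense} and \eqref{eq:global}, Lemma \ref{lem:ui} applies to $G_{kk}$, with $k$ uniform and $f=\pi\rho_{sc}$. It gives
\begin{equation}\label{eq:uidense}
\EE\sum_{j\in W}\sum_k|\psi_j(k)|^2\,1_{\{N|\psi_j(k)|^2>K_N\}}\to0\qquad\text{whenever }K_N\to\infty,
\end{equation}
and the same holds for the minor. The average of $N|\psi_j(k)|^2$ over $k$ is exactly $1$. So \eqref{eq:uidense} and cyclic symmetry give (c).

It remains to check (b). By \eqref{eq:mean} and \eqref{eq:window}, $\sqrt N\langle\mathbf a,\psi'_j\rangle=o(1)$ for $j$ in the window. Given $H'$ and $E$, the variables $\sqrt N\langle\mathbf x,\psi'_j\rangle$ have covariance $\delta_{jl}$. Their pseudo-covariance is $\langle\overline{\psi'_j},\psi'_l\rangle$. This vanishes in the window once $|E|>R/N$, because $\overline{\psi'_j}$ has eigenvalue $-\lambda'_j$. Lindeberg's condition is \eqref{eq:uidense} with $K_N=\epsilon^2\sigma^2/4$. So these variables are asymptotically independent standard complex Gaussians, which gives (b). \qed

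\section{Proof of Theorem \ref{thm2}}\label{sec:thm2}
By \eqref{eq:M}, $i(2D+\mathrm{Id})=M+i|\one\rangle\langle\one|$. The characteristic polynomial of this matrix is $\det(M-z)\,(1+iQ(z))$.

Add an isolated player at the top of the ranking. Then $M$ becomes the minor in Section \ref{sec:part1}, and $Y=Q$. By the proof of Proposition \ref{prop:criterion}, along subsequences $Q(E+w/(\pi N\rho_d))$ converges, jointly with its poles and weights, to a function $\cG$ satisfying (L1)--(L3). By Theorem \ref{thm1}, applied to subintervals, its poles form a sine process conditionally on $E$.

Multiply the rescaled function $Q-i$ by the product of $x'_j-w$ over $|x'_j|<R$. The result is holomorphic in $|w|<R$. It converges locally uniformly there, for any $R$ such that $\pm R$ are not limit poles. By Hurwitz's theorem, the points $w_j$ converge to the zeros of $\cG-i$.

To find the law of these zeros, let $U$ be a Haar unitary matrix of size $n$, and put
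\[\cG^U(w)=i\Big\langle e_1,\frac{1+\zeta U}{1-\zeta U}\,e_1\Big\rangle,\qquad\zeta=e^{2iw/n}.\]
The poles of $\cG^U$ converge to the sine process. Their weights are $n$ times an independent uniform point of the simplex, so they converge to independent standard exponentials. Since
\[\EE|\langle e_1,U^ke_1\rangle|^2=\frac{n+\min(k,n)}{n(n+1)}\le\frac2n,\]
expansion in powers of $\zeta$ gives $\EE|\cG^U(iy)-i|^2\le2/y$. So every limit of $\cG^U$ satisfies (L2) and (L3), and therefore has the same law as $\cG$.

Apart from $\zeta=0$, the solutions of $\cG^U=i$ are the eigenvalues of the $(1,1)$ minor of $U^*$. By \cite{ZS}, these form the determinantal process on the unit disc with kernel $\pi^{-1}\sum_{j=0}^{n-2}(j+1)(\zeta\overline{\tilde\zeta})^j$. In the variable $w$, including the Jacobian, this kernel converges locally uniformly to \eqref{eq:kernel}. \qed

\appendix
\section{Bourgade and Huang's loop equations}\label{sec:loop}
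Functions on $\CC_+$ are extended to the lower half-plane by $s(\bar w)=\overline{s(w)}$. For a given non-real point $w_0$, write
\[(Ls)(w)=\partial_w\frac{s(w)-s(w_0)}{w-w_0}.\]
We use the case $\beta=2$ of \cite[Theorem 1.5]{BH}. A second proof is given in \cite[Corollary 2.8]{R}.

\begin{theorem}[Bourgade, Huang]\label{thm:BH}
Let $s:\CC_+\to\CC_+\cup\RR$ be a random holomorphic function whose representing measure is a locally finite sum of unit point masses. Suppose that each $s(w)$ has finite moments of all orders, and that for all $k\ge0$ and all non-real $w_0,\ldots,w_k$,
\begin{equation}\label{eq:loop}
\EE\Big[(s(w_0)^2+1)\prod_{j=1}^ks(w_j)+\sum_{j=1}^k(Ls)(w_j)\prod_{1\le l\le k,\ l\ne j}s(w_l)\Big]=0 .
\end{equation}
Then the representing measure of $s$ is the sine process.
\end{theorem}

\begin{lemma}\label{lem:loop}
Under (L1)--(L4), the configuration $x$ is the sine process.
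\end{lemma}

\begin{proof}
\emph{The two Stieltjes transforms.} Define
\[s'(w)=\cG(w)-\sum_n\frac{\gamma'_n-1}{x'_n-w},\qquad s=s'+\frac{\partial g}g .\]
Given $x'$, the series converges almost surely and in $L^2$, and its variance at $iy$ tends to $0$ as $y\to\infty$. Also $|\partial g/g|\le1/\Im w$, by the Schwarz--Pick lemma. After thinning the sequence $y_k$, both $s'(iy_k)$ and $s(iy_k)$ therefore tend to $i$ almost surely.

By (L3), $s'$ is a function of $x'$ alone. By (L4), $\Im s(w)=\sum\Im(x_n-w)^{-1}$. So $s$ is a function of $x$ alone, and its representing measure is $\sum\delta_{x_n}$. Note that $x'$ is infinite, since $\Im\cG(iy_k)\to1$.

\medskip\noindent\emph{The conditional mean of $g$.} For $y\ge16$ let $A_y=\{|s(iy)-i|\le1/2\}$. On this event $\Im s'(iy)\ge1/4$. Whenever the latter holds, $\Im\cG(iy)=\sum a_n\gamma'_n$ with $0\le a_n\le1/y$ and $\sum a_n\ge1/4$. Its Laplace transform given $x'$ is then at most $(1+t/y)^{-y/4}\le(1+t/16)^{-4}$. Since $|g|\le1/\Im\cG$, we get
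\[\EE\big[|g(iy)|^21_{A_y}\big]\le C .\]
In particular $g(iy_k)1_{A_{y_k}}\to(c+i)/(1+c^2)$ in $L^1$.

By (L1) and (L3), the difference $g(w)-g(iy)$ has conditional mean $(s(w)-s(iy))/(1+c^2)$ given $x$. It is bounded by $C(w,y)\,\Im g(iy)$. So $g(w)1_{A_y}$ is integrable, locally uniformly in $w$. Using the identity at $y_k$ and letting $k\to\infty$, we obtain
\begin{equation}\label{eq:condmean}
\EE[g(w)\mid x]=\frac{c+s(w)}{1+c^2}\qquad\text{on each }A_y .
\end{equation}

\noindent\emph{Integration by parts.} Let $w_0,\ldots,w_k\in\CC_+$. Let $\Phi=f(s(w_0),\ldots,s(w_k))$, with $f$ smooth and compactly supported. For a function $\phi$ on $\CC\setminus\RR$, write
\[\dd\Phi[\phi]=\sum_{j=0}^k\big(\partial_jf\cdot\phi(w_j)+\bar\partial_jf\cdot\phi(\bar w_j)\big).\]
A standard exponential variable satisfies $\EE[(\gamma-1)F]=\EE[\gamma\,\partial_\gamma F]$. Therefore
\begin{equation}\label{eq:ibp}
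\EE\big[(\cG(w_0)-s'(w_0))F\mid x'\big]=\EE[\mathcal DF\mid x'],\qquad\mathcal D=\sum_n\frac{\gamma'_n}{x'_n-w_0}\frac\partial{\partial\gamma'_n}.
\end{equation}
We take $F=g(w_0)\Phi$. The sums and expectations may be interchanged because, given the infinite configuration $x'$, each $\Im\cG(w)$ has finite positive and negative moments of all orders.

We have $\mathcal D\cG(w)=(\cG(w)-\cG(w_0))/(w-w_0)$. Since $g=1/(c-\cG)$ and $s=s'+\partial\log g$, it follows that
\[\mathcal Dg(w_0)=\partial g(w_0),\qquad g(w_0)\,\mathcal Ds(w)=(Lg)(w).\]
Using $\cG g=cg-1$ and $s'g+\partial g=sg$, equation \eqref{eq:ibp} becomes
\[\EE\Big[\big(1+(s(w_0)-c)\,g(w_0)\big)\Phi+\dd\Phi[Lg]\;\Big|\;x'\Big]=0 .\]

Suppose first that one of the points $w_j$ is $iy$, and that $f$ contains a smooth cutoff restricting to $A_y$. Then the expression above is integrable. It is affine in $g$, with coefficients that depend only on $x$. Take the full expectation and use \eqref{eq:condmean}. After multiplying by $1+c^2$ we get
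\begin{equation}\label{eq:weakloop}
\EE\big[(s(w_0)^2+1)\,\Phi+\dd\Phi[Ls]\big]=0 .
\end{equation}
Now $(Ls)(w)=\sum_n(x_n-w_0)^{-1}(x_n-w)^{-2}$, so $|(Ls)(\pm iy)|\le C/y$ on $A_y$. Letting $y=y_k\to\infty$ removes the cutoff. Hence \eqref{eq:weakloop} holds for all smooth, compactly supported $f$.

\medskip\noindent\emph{Moments.} The same series gives $|(Ls)(w)|\le C(w,w_0)\,\Im s(w_0)$. Write $s=s(w_0)$, let $\chi\ge0$ be a smooth cutoff equal to $1$ near $0$, and take
\[\Phi=\overline{(s^2+1)}\,(1+|s|^2)^{q-2}\chi(s/R)\]
in \eqref{eq:weakloop}. For $q\ge1$, uniformly in $R\ge1$, this gives
\[\EE\big[|s^2+1|^2(1+|s|^2)^{q-2}\chi(s/R)\big]\le C\,\EE(1+|s|^2)^{q-1}.\]
By induction on $q$, all moments of $s(w_0)$ are finite. Dominated convergence then extends \eqref{eq:weakloop} to polynomials in the $s(w_j)$ and their conjugates. This is \eqref{eq:loop} for $w_0\in\CC_+$, and the other half-plane follows by conjugation. Theorem \ref{thm:BH} completes the proof.
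\end{proof}

\end{document}
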